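# A Trichotomy for First-Order Queries over Regular Extended RDF Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended RDF (ERDF) adds negation, rules, and total classes and properties to RDF(S). Its stable model semantics is known to be undecidable, by a reduction that uses rules with weak negation. We ask how hard the theory of one fixed graph can be when there are no rules. Our queries are first-order sentences about triples, that is, ERDF formulas extended with identity and with arbitrary terms in predicate position. We consider finite consistent graphs that are *regular*, a condition met by every graph that mentions a plain literal. The built-in vocabulary may be used freely. We prove that the set of queries true in all stable models of such a graph is PSPACE-complete, Σ⁰₁-complete, or Π¹₁-complete, and we characterize the three cases. It is decidable whether the first case holds. Each of the three degrees is attained by a graph with a single triple, even for unextended ERDF formulas.

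## 1. Introduction

Data on the Web is complete on some topics and incomplete on others, so an ontology language needs both closed-world and open-world reasoning. Analyti, Antoniou, Damásio, and Wagner (2008a) designed Extended RDF for this purpose. An ERDF ontology consists of a graph of positive and negative triples and a program of derivation rules. Its stable models minimize information. However, a property or class may be declared *total*, and each of its triples must then be made true or false.

The same authors prove that stable model entailment is undecidable. They use the terms rdf:_1, rdf:_2, … as tiles, and place them by a program with weak negation. Here we ask about the graph alone:

> Fix an ERDF graph and no rules. How hard can the set of sentences true in all its stable models be?

As an example, consider three graphs with one triple each:

- G₁ = {rdf:type(c, erdf:TotalClass)},
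- G₂ = {rdf:type(p, erdf:TotalProperty)},
- G₃ = {rdf:type(erdf:TotalProperty, erdf:TotalClass)}.

A stable model of G₁ selects a set, and the theory is decidable. A stable model of G₂ selects a binary relation, and the theory is as hard as first-order validity.

A stable model of G₃ selects which properties are total. It may make rdfs:subPropertyOf total and then place another total property below rdfs:subClassOf. Minimality turns rdfs:subClassOf into a transitive closure, and the theory has no recursive axiomatization.

A graph can alter the behaviour of the RDFS vocabulary in many other ways, so one might expect many other degrees. We show that regular graphs have no others. Our contributions are the following.

1. We prove that the first-order theory of a finite, consistent, regular graph is PSPACE-complete, Σ⁰₁-complete, or Π¹₁-complete. Two structural conditions, *branching* and *boundedness*, determine the case.
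2. We show that branching is decidable. Thus one can decide whether a regular graph has a decidable theory.
3. We show that a regular graph has a decidable theory exactly when truncating the sequence rdf:_1, rdf:_2, … eventually gives the correct answer to every query.
4. We show that G₁, G₂, and G₃ attain the three degrees for unextended ERDF formulas.

In items 1–3, queries may use identity and arbitrary terms as predicates. Section 6 states what we can prove without these features.

Section 2 describes the stable models of a graph, and Section 3 states the trichotomy. Sections 4 and 5 give the upper and lower bounds, and Section 6 treats narrower query languages. Related work and conclusions follow in Sections 7 and 8. Appendix A recalls the semantic conditions, and Appendix B contains the proofs.

## 2. ERDF Graphs and Stable Sets

Let G be a finite ERDF graph, which we take to be skolemized. Its Herbrand universe contains the infinitely many terms rdf:_i that do not occur in G. We call these resources *spare*. The remaining resources are *fixed*, and form a finite set N.

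The spare resources are interchangeable, so we allow any nonempty countable set A in their place. We write D = N ∪ A. A *triple* is an expression p(x,y) with p, x, y ∈ D. We omit namespaces, and write sc, sp, dom, ran, TC, TP for subClassOf, subPropertyOf, domain, range, TotalClass, TotalProperty.

Appendix A lists the *base* triples B(A), which must be true, the *excluded* triples X, which must be false, and twelve Horn rules. A set of triples is *closed* if it is closed under these rules.

**Definition 2.1 (Key, choice).** The triple type(p,TP) is a *key* of every triple p(x,y). The triple type(y,TC) is a key of every triple type(x,y). A *choice* of a set T is a member of T that has a key in T. □

**Definition 2.2 (Stable set).** Let T be closed, contain B(A), and avoid X. Put T⁰ = B(A). Obtain Tᵏ⁺¹ from Tᵏ by adding

- the conclusions of all rule instances whose premises are in Tᵏ, and
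- all members of T that have a key in Tᵏ.

We call T *stable* if T = ⋃ₖ Tᵏ. The *rank* of a member of T is the least k such that it lies in Tᵏ. □

**Proposition 2.1.** *Taking the true triples is a bijection from the stable models of ⟨G,∅⟩ to the stable sets on the Herbrand universe. The false triples are defined from the true ones by a first-order formula that depends only on G.*

Relative to a stable set T, we write p ⊑ q for sp(p,q) ∈ T. We say that y is an *object of* p if some p(x,y) lies in T. A property is *nonempty* if it has an object. A resource is *inhabited* if it is an object of type. A *loop* is a triple p(x,x).

## 3. The Theory of an ERDF Graph

**Definition 3.1 (Query, theory).** A *query* is an ERDF formula over the vocabulary of ⟨G,∅⟩ without free variables, in which we also allow atoms x = y and arbitrary terms as predicates. The strong negation of x = y means x ≠ y. The *theory* Th(G) is the set of queries true in all stable models of ⟨G,∅⟩. □

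We call G *consistent* if it has a stable model. Otherwise Th(G) contains every query.

**Definition 3.2 (Branching, bounded).** A stable set is *branching* if one of its choices contains two distinct spare resources. The graph G is *branching* if it has a branching stable set. It is *bounded* if there is a k such that Tᵏ = T for all its stable sets T. □

**Definition 3.3 (Regular).** A stable set is *regular* if sp ⋢ type or Literal is inhabited. The graph G is *regular* if all its stable sets are. □

Every graph that mentions a plain literal is regular. So is every graph that contains ¬sp(sp,type).

**Theorem 3.1 (Trichotomy).** *Let G be a finite, consistent, regular ERDF graph. Exactly one of the following holds.*

1. *G is not branching, and Th(G) is PSPACE-complete.*
2. *G is branching and bounded, and Th(G) is Σ⁰₁-complete.*
3. *G is unbounded, and Th(G) is Π¹₁-complete.*

Completeness is under many-one reductions, which run in polynomial time in the first case.

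**Example 3.1.** The choices type(x,c) of G₁ and p(x,y) of G₂ have no new consequences. Hence G₁ is not branching, while G₂ is branching and bounded.

For G₃, take a spare resource p. Choose type(sp,TP) and type(p,TP), then sp(p,sc), and then an infinite path p(a₀,a₁), p(a₁,a₂), …. The triples sc(a₀,aₙ) have unbounded rank, so G₃ is unbounded.

Adding sc(Property,TP) to any graph makes it bounded. Indeed, type is then total at stage 1, all true keys are present at stage 2, and every true triple has a key.

## 4. Bounded and Non-branching Graphs

The upper bounds do not need regularity.

**Proposition 4.1.** *Let G be a finite ERDF graph.*

1. *Th(G) is in Π¹₁.*
2. *If G is bounded, then Th(G) is in Σ⁰₁.*
3. *There is a number b, depending only on G, such that Tᵇ = T for every non-branching stable set T.*
4. *If G is not branching, then Th(G) is in PSPACE.*

**Proposition 4.2.** *It is decidable whether a finite ERDF graph is branching.*

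## 5. Undecidability without Rules

For the lower bounds we must encode structures using whatever freedom G leaves. There need not be an unconstrained property for this purpose. Each added triple triggers RDFS inferences, which may violate a negative triple, blur the encoding, or shorten a long derivation. The first lemma controls these effects.

**Definition 5.1 (Conservative extension).** Let T be a stable set on D. A stable set T′ on a larger domain is a *conservative extension* of T if its restriction to D is T and there is a constant k₀ such that rank_T(τ) ≤ rank_T′(τ) + k₀ for all τ ∈ T. □

**Definition 5.2 (Column).** A *column* of T is a pair (q,y) such that T has a choice q(x,y) in which x or y is spare. □

**Lemma 5.1.** *Let T be a regular stable set, and let U be a set of nonempty total properties. Assume one of the following:*

- *(i) sp ⊑ type or sc ⊑ type;*
- *(ii) no u ∈ U satisfies u ⊑ type;*
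- *(iii) some spare resource is inhabited, and each u ∈ U satisfies u ⊑ type and has a fixed object.*

*Add new spare resources z and w, omitting w if U is empty. Add their base triples, the triples q(z,y) for all columns (q,y), and the triples u(z,w) for u ∈ U. Then the closure T′ is a regular conservative extension of T. In T′, the resource z is an object only in loops. If q(x,y) ∈ T′, then q is nonempty in T; if also y ∈ D, then y is an object of q in T.*

The second lemma makes the length of derivations visible to a query.

**Definition 5.3 (Ranking).** A *ranking* of T is a function from T to ℕ with three properties:

- base triples have value 0;
- if the premises of a rule instance have values at most n, its conclusion has value at most n+1;
- if a choice has a key of value at most n, the choice has value at most n+1. □

**Lemma 5.2.** *Let T be a regular branching stable set of G.*

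1. *There are first-order formulas with parameters such that every countable directed graph is defined by them, up to isomorphism, in some stable model of G.*
2. *Suppose that the ranks in T are unbounded. There are first-order formulas with parameters such that, for every Y ⊆ ℕ, in some stable model of G they define a copy of (ℕ,+,×,Y) and an unbounded ranking of the true triples with values in that copy.*

**Proposition 5.1.** *Let G be finite and regular. If G is branching, then Th(G) is Σ⁰₁-hard. If G is unbounded, then Th(G) is Π¹₁-hard.*

The #n-stable model semantics (Analyti et al., 2008b, 2015) keeps only those terms rdf:_i with i ≤ n. Let Thₙ(G) be the theory of the stable sets on this finite domain, where n exceeds all indices occurring in G.

**Proposition 5.2.** *If G is not branching, there is a constant c such that Th(G) and Thₙ(G) agree on a query φ whenever n ≥ m + c|φ|. Here m bounds the indices of the terms rdf:_i in G and φ. If G is regular and branching, some query belongs to every Thₙ(G) but not to Th(G).*

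## 6. Narrower Query Languages

All our upper bounds apply to ERDF formulas in their original form. For the introductory examples, so do the lower bounds.

**Proposition 6.1.** *The sets of unextended ERDF formulas entailed by ⟨G₁,∅⟩, ⟨G₂,∅⟩, and ⟨G₃,∅⟩ are PSPACE-complete, Σ⁰₁-complete, and Π¹₁-complete, respectively.*

In particular, no sound and complete recursively enumerable proof system exists for the consequences of the single triple of G₃.

**Proposition 6.2.** *Suppose that, in every stable set of G, each nonempty total property is a fixed URI. Then Theorem 3.1 holds for ERDF formulas extended with identity only.*

## 7. Related Work

Analyti et al. (2008a) obtain Σ⁰₁-hardness of entailment with an ontology that depends on the input and contains rules with weak negation. Analyti et al. (2008b) and Analyti, Damásio, and Antoniou (2015) introduce the decidable #n-stable model semantics and determine its complexity. They also prove that it agrees with the original semantics under syntactic restrictions, in particular for d-formulas over rule-free graphs. Proposition 5.2 determines, for regular graphs, when this agreement extends to all first-order queries.

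The treatment of RDFS by Horn rules goes back to Hayes (2004) and was developed by ter Horst (2005) and by de Bruijn and Heymans (2010). Ter Horst also admits variables as predicates. Straccia and Casini (2022) add negative statements to a fragment of RDFS and obtain a decidable logic. These works study entailment between graphs.

High undecidability is known for circumscription (Schlipf, 1987), for stable models of programs with function symbols (Marek, Nerode, & Remmel, 1994), and for logics with transitive closure (Grädel, Otto, & Rosen, 1999). The bound for G₂ is a direct consequence of the undecidability of first-order logic. The bound for G₃ uses the familiar definition of ℕ by transitive closure. The new content of Theorem 3.1 is that *every* regular branching graph is undecidable and *every* regular unbounded graph is Π¹₁-hard.

We use compactness to study boundedness in the manner of Barwise and Moschovakis (1978). Our rankings are related to the level mappings of Fages (1994). The coding of structures in graphs and the back-and-forth relations are standard (Hodges, 1993).

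## 8. Conclusions

We have classified the first-order theories of finite, consistent, regular ERDF graphs. The theory is decidable exactly when no choice relates two spare resources. It is recursively axiomatizable exactly when derivations have bounded depth. Otherwise it is Π¹₁-complete.

Three questions remain open. We do not know whether boundedness is decidable. We have not classified graphs that are not regular. Finally, we have not proved the trichotomy for unextended ERDF formulas in general.

## Appendix A: ERDF Semantics of a Graph

We restate the conditions on Herbrand models from Analyti et al. (2008a, Sections 3 and 4). The set B(A) consists of:

- the positive triples of G, and type(p,Property) for each predicate p of G;
- the RDF, RDFS, and ERDF axiomatic triples over N;
- type(x,Resource) for all x, type(x,Literal) for plain literals, and type(x,XMLLiteral) for values of well-typed XML literals;
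- type(a,Property), type(a,CMP), dom(a,Resource), and ran(a,Resource) for a ∈ A.

Here CMP abbreviates ContainerMembershipProperty. Note that every base triple has a fixed predicate and a fixed object.

The set X consists of the triples negated in G, and of type(x,Literal) for ill-typed XML literals x. All entries of these triples are fixed. The rules are:

| Rule | Premises | Conclusions |
|---|---|---|
| R1 | dom(p,c), p(x,y) | type(x,c) |
| R2 | ran(p,c), p(x,y) | type(y,c) |
| R3 | sp(p,q), p(x,y) | q(x,y) |
| R4 | sc(y,c), type(x,y) | type(x,c) |
| R5 | sc(y,c), sc(x,y) | sc(x,c) |
| R6 | sp(y,c), sp(x,y) | sp(x,c) |
| R7 | type(x,Class) | sc(x,x), sc(x,Resource) |
| R8 | type(x,Property) | sp(x,x) |
| R9 | type(x,Datatype) | sc(x,Literal) |
| R10 | type(x,CMP) | sp(x,member) |
| R11 | type(x,TP) | type(x,Property) |
| R12 | p(x,y) | type(p,Property) |

A Herbrand model of G is a pair (T,F) of disjoint sets of true and false triples such that:

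- T is closed and contains B(A);
- F contains X, and its predicates are properties according to T;
- every triple with a key in T lies in T ∪ F;
- if sp(p,q) ∈ T and q(x,y) ∈ F, then p(x,y) ∈ F;
- if sc(c,d) ∈ T and type(x,d) ∈ F, then type(x,c) ∈ F.

We read the original condition on class-falsity extensions as defining them on classes. Thus a false triple type(x,y) does not itself make y a class.

Models are ordered by componentwise inclusion. When the program is empty, the stable models are the minimal Herbrand models.

## Appendix B: Proofs

A stable set is the closure of its base triples and choices. We call these its *generators*. The generators of an extension also include the triples added to it. Three facts follow by induction on derivations.

**(F1)** Consider a map that fixes N, sends spare resources to spare resources, and sends the generators of T′ into a closed set T. It sends all of T′ into T. We call it a *homomorphism*. A homomorphism between stable sets does not increase ranks.

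**(F2)** Extend a stable set T by new spare resources, their base triples, and a set S of triples. Suppose that all of S is reached by repeatedly applying the rules and adding members of S for which a key is present. Then the closure T′ is stable, provided it avoids X. If a homomorphism T′ → T fixes D, then T′ avoids X and is conservative. In particular, A can always be enlarged to an infinite set.

**(F3)** Each true triple q(x,y) comes from a triple p(x,y) with p ⊑ q that is a generator or the conclusion of a rule other than R3. In the latter case, p is type, sc, or sp. Consequently:

- If type, sc ⋢ sp, then sp is the transitive closure of the edges given by R8, R10, and generators with predicate below sp.
- If type, sp ⋢ sc, then sc is the transitive closure of the edges given by R7, R9, and generators with predicate below sc.

### Proof of Proposition 2.1

Let T be closed, contain B(A), and avoid X. Let F₀ consist of X and the triples outside T that have a key in T. Let F(T) be the closure of F₀ under the two falsity conditions of Appendix A.

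By R3 and R4, the complement of T is closed under these conditions. Hence (T,F(T)) is the least Herbrand model with true part T. By transitivity, p(x,y) ∈ F(T) iff there is q(x,c) ∈ F₀ such that either

- c = y and p ⊑ q, or
- p ⊑ type ⊑ q and sc(y,c) ∈ T.

This is a first-order definition.

Suppose that (T,F(T)) is minimal, and put T′ = ⋃ₖ Tᵏ. A triple with a key in T′ lies in T′ iff it lies in T. Hence F(T′) ⊆ F(T), and minimality gives T′ = T.

Conversely, let T be stable and let (T′,F′) be a model below (T,F(T)). Assume Tᵏ ⊆ T′. A member of T with a key in Tᵏ lies in T′ ∪ F′ but not in F′. Thus Tᵏ⁺¹ ⊆ T′. It follows that T′ = T and F′ = F(T). □

### Proof of Proposition 4.1

Push strong negation to the atoms and eliminate it by Proposition 2.1. Since spare resources are interchangeable, replace spare constants by universally quantified variables that range over distinct spare resources. A query φ becomes a classical sentence about one ternary relation T, with constants for N.

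1\) Stability is an arithmetical property of T, so Th(G) is in Π¹₁.

2\) Each Tᵏ is first-order definable from T. Let σₖ say that the constants are distinct, and that T is closed, contains the base, avoids X, and equals Tᵏ. Suppose k bounds G. By the Löwenheim–Skolem theorem, φ ∈ Th(G) iff φ follows from σₖ and the axioms of an infinite domain.

3\) The *profile* of a ∈ A is the set of true triples over N ∪ {a}, with a replaced by a placeholder. There are at most e = 2^((|N|+1)³) profiles.

If T is not branching, every permutation of A that preserves profiles preserves the generators. It therefore preserves T and each Tᵏ. The number of orbits of triples under these permutations is bounded by some b that depends only on G. Each strict step adds an orbit, so Tᵇ = T.

4\) By part 3, the truth of a triple depends only on its fixed entries, the profiles of its spare entries, and its equality pattern. Hence T is determined, up to isomorphism, by one of finitely many truth tables and the number of resources of each profile.

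Let r ≥ 1 bound the quantifier rank of σ_b and φ. Their truth depends only on the table and on these numbers capped at r. So we enumerate the tables and the vectors in {0,…,r}ᵉ with some entry equal to r. For each, we check that σ_b implies φ in the corresponding structure. These structures have size O(r), so polynomial space suffices. □

### Proof of Proposition 4.2

We show that a branching graph has a branching stable set with at most e + 3 spare resources. By (F2), a finite search then decides the problem.

Let T be branching. Take the least k such that a choice τ with two distinct spare resources has a key in Tᵏ. Let S be the set of choices with a key of rank below k. Each member of S contains at most one spare resource.

Let A₀ contain the spare resources of τ and one representative of each profile, with profiles computed in S. Let r: A → A₀ be a retraction that preserves these profiles. Let T₀ ⊆ T be the closure of B(A₀) ∪ r(S) ∪ {τ}.

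By induction on j ≤ k, the map r sends Tʲ into T₀ʲ. Hence τ and all members of r(S) have keys in T₀ᵏ. So T₀ is stable and branching. □

### Proof of Lemma 5.1

In cases (ii) and (iii) we may assume that (i) fails. Fix a spare resource a, inhabited in case (iii). In cases (i) and (ii), let I = D. In case (iii), let I consist of a and the inhabited fixed resources. In all cases Resource ∈ I.

Call a pair (q,y) *unsafe* if sp ⊑ type, q ⊑ sc, and y is not inhabited. Call it *safe* otherwise. If sp ⊑ type, every property is an instance of itself, and so is every spare resource. Hence all columns are safe, by R4.

Choose k₀ ≥ 1 so that stage k₀ of T contains:

- all true triples over N;
- in case (iii), an instance of each member of I;
- if sp ⊑ type, an instance of each inhabited resource.

The last condition can be met because the loops type(x,x), for x spare, then have bounded rank.

For k ≥ k₀, let Wₖ consist of Tᵏ and the following triples. In each item, the triple required in Tᵏ is called the *witness*.

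1. q(z,y), if (q,y) is safe and some q(x,y) lies in Tᵏ.
2. q(w,y), under the same condition with x ∈ I.
3. q(z,z) and q(w,w), if some q(x,x) with x ∈ I lies in Tᵏ. Unless (i) holds, we also require q ⋢ type.
4. q(z,w), if some q(x,d) with d ∈ I lies in Tᵏ. In case (ii), we also require q ⋢ type.

The union W of the sets Wₖ contains all the added triples. The new base triples already appear for k = k₀, with witnesses whose subject is a.

*Claim: a rule instance with premises in Wₖ has its conclusion in Wₖ₊₁.*

This is clear if all premises lie in Tᵏ. Since z and w are never predicates, three cases remain.

*Case 1: R1–R6, with the first premise in Tᵏ.* Apply the same rule to the witness of the second premise. The result is either the required conclusion or a witness for it. The condition q ⋢ type passes to superproperties. Safety is also preserved:

- for R1, R2, and R4, the object of the conclusion is inhabited;
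- for R3, a safe pair remains safe when its predicate is replaced by a superproperty;
- for R5, a superclass of an inhabited class is inhabited;
- for R6, the object of the conclusion is a property.

*Case 2: R4–R6, with the shared resource y in {z,w}.* For R5 and R6, the conclusion is a premise, or it transfers a triple of item 2 to item 1.

For R4, the premises are sc(y,c) and type(x,y). If c = y, nothing new follows. If y = z and c = w, then (i) holds and item 4 applies. It remains to treat c ∈ D, for which there are three possibilities.

- If sc ⊑ type, apply R3 to the witness of sc(y,c).
- If sp ⊑ type, then c is inhabited by safety, and already at stage k₀.
- Otherwise we are in case (iii), with x = z and y = w. The subject of the witness of sc(w,c) lies in I, so it has an instance at stage k₀. Hence c has an instance in Tᵏ⁺¹.

*Case 3: R7–R12.* Again apply the rule to the witness. For the loops of R7 and R8, use sc(Resource,Resource) and sp(a,a) as witnesses. Safety holds because Resource and Property are inhabited, member is a property, and, for R9, because T is regular. This proves the claim.

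Thus T′ ⊆ W. So T′ restricts to T, is stable by (F2), is regular, and has the stated form.

Finally, let τ ∈ T′ have a key in Wₖ. If the key lies in Tᵏ, then τ or its witness lies in Tᵏ⁺¹. Otherwise τ is a type-triple of item 3 or 4, and type(Resource,Resource) is a witness for it. In both cases τ ∈ Wₖ₊₁. By induction, stage k of T′ is contained in W_(k₀+k). Hence the extension is conservative. □

### Tags and switches

Call a stable set *rich* if either no spare resource is inhabited, or every nonempty total property has a spare object.

Every regular stable set has a rich, regular, conservative extension. To see this, assume that some spare resource is inhabited. If (i) holds, apply Lemma 5.1 to all nonempty total properties. Otherwise, apply case (ii) to those not below type, and then case (iii) to those that still lack a spare object.

Now let T be rich and regular, with domain D = N ∪ A. Let T⁺ be its extension by z, from Lemma 5.1 with U = ∅. Columns, objects, and inhabitation refer to T unless we say otherwise.

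An *assembly* adds countably many new spare resources to T⁺, with their base triples. At the same time we define a map h, which fixes D ∪ {z}.

A *tag* t may be given triples q(t,y) for any set of columns (q,y). We put h(t) = z.

A *switch* s is attached to two distinct tags t and v. It is of one of the following kinds.

- **(a)** Let p be a total property with a spare object. Add p(t,s) and p(v,s). Let h(s) be a spare object of p, chosen once for p.
- **(b)** Let y be an inhabited spare total class that is not an object of any total property. Add type(t,s) and type(v,s), and put h(s) = y. If y is also a nonempty total property, add a new *companion* w and the triple s(v,w). Let h(w) be a spare object of y, which exists by richness.
- **(c)** Let (y,d) be a column, where y is an uninhabited spare total property and d is fixed. Add s(t,d) and s(v,d), and put h(s) = y.

For kinds (b) and (c), also add q(s,c) for every choice q(y,c) of T, and add p(v,s) for every total property p that has y as an object.

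**Lemma B.1.** *The closure T′ of an assembly is stable, and h is a homomorphism from T′ to T⁺. Moreover, in T′:*

1. *Tags, companions, and z are never predicates. A switch is a predicate only in the triples added above.*
2. *Tags and z are objects only in loops. A companion w is an object only with subject v or w. A switch s is an object only with subject t, v, s, or its companion.*

**Proof.** The map h sends each added triple to a choice of T or to a triple q(z,y) with (q,y) a column. So h is a homomorphism.

Statements 1 and 2 hold for T⁺ and the added triples, and we check that the rules preserve them. Rules R4–R6 compose edges, and the permitted edges are closed under composition. In R1–R3, suppose that the object of the first premise is outside D. The subject of that premise is a predicate, so both are the same switch s. Then R3 gives nothing new. For kind (b), R1 and R2 give only type(v,s) and type(w,s). For kind (c), they cannot apply, because h(s) is uninhabited in T⁺. The remaining rules produce only loops and triples with a fixed object.

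For stability, let T* be the set reached by the process in (F2). We must show that the added triples have keys in T*. This is clear except for keys whose subject is a switch s of kind (b) or (c). Let y = h(s). We prove two statements by induction on k.

- **(L1)** If q(y,c) ∈ Tᵏ, then q(s,c) ∈ T*, or else c = y and q(s,s) ∈ T*.
- **(L2)** If q(x,y) ∈ Tᵏ, then s is an object of q in T*.

For (L1), base triples and choices are copied directly. For R2 we use (L2). For the other rules, we copy the premise that supplies the subject y. If, in R4–R6, this premise becomes a loop at s, we copy the first premise too. The conclusion of R12 is a base triple.

For (L2), rules R3, R5, and R6 are covered by induction, and R7 and R8 by (L1). A choice with a total predicate p is matched by p(v,s). A choice with key type(y,TC) is matched by type(v,s), whose key is present by (L1).

There remain R1, R2, and R4, which make y inhabited. So the switch has kind (b). By induction, we may assume that y has no instance in Tᵏ⁻¹. Since y is not an object of a total property, all triples of Tᵏ⁻¹ with object y are loops obtained from R7 or R8 by R3. The same loops hold at s.

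Hence R4 cannot apply, and R1 or R2 must use dom(y,y) or ran(y,y) together with a triple whose predicate is y. Since y has no other subproperty in Tᵏ⁻¹, the earliest such triple entered as a choice. So type(y,TP) ∈ Tᵏ⁻¹. By (L1), type(s,TP) ∈ T*, and thus s(v,w) ∈ T*. The same rule now makes s inhabited. This completes the induction.

By (L1), s has in T* every fixed type that y has in T. So all required keys are present. □

We use one particular assembly T₂, with domain D₂. For every column (q,y) and every available kind of switch, with its data p, y, or (y,d), it contains one switch with two private tags. The tag t, called a *probe*, is given only the column (q,y), called its *load*. The tag v, called a *handle*, is given all columns.

Let P = D₂ ∖ A. For tuples from D₂, write ū ≡₀ v̄ if they satisfy the same atomic formulas in T₂, including identities, with parameters from P. Define ≡ₘ₊₁ from ≡ₘ by the usual back-and-forth condition.

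**Lemma B.2.** *If y, y′ ∈ A and y ≡₃ y′, then exchanging y and y′ is an automorphism of T₂. In particular, it preserves ranks.*

**Proof.** We show that the entries of a generator can be replaced by equivalent ones.

*Step 1. Let q ∈ A be a total property with a spare object, and let q ≡₀ q′. Then q(x,c) ∈ T₂ implies q′(x,c) ∈ T₂.*

Take a probe t whose switch s has kind (a) for q. From q(t,s) we get q′(t,s). By Lemma B.1, a triple with subject t and object s can arise only from q(t,s), by R3 and by R4 applied to sc(t,s) and type(t,t). The loop type(t,t) requires sc ⊑ type or sp ⊑ type. So either q ⊑ q′, and we are done, or

sp ⊑ type ⊑ q′ and q ⊑ sc.

In the latter case type ⊑ q as well, since q ≡₀ q′.

If type ⊑ sp, every resource x is a property, hence an instance of itself. Then q(x,c) gives sc(x,c), type(x,c), and q′(x,c).

Otherwise type, sc ⋢ sp. Applying (F3) to sp(type,q) in T, we find a total property u ⊑ sp with object q. Take the probe t with load (u,q) and a switch s of kind (a) for u. From sp(t,q) we get sp(t,q′).

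By (F3), there is a path from t to q′. Its first edge leaving {t,s} either ends in q or comes from R10 or a base triple. The resource q has the same edges of the latter two sorts. Hence q ⊑ q′.

*Step 2. Let q(x,c) ∈ T₂ have a key in T, with x ∈ P and q, c ∈ D. The triple remains true if q is replaced by some q′ ≡₀ q, or c by some c′ ≡₁ c.*

If c is fixed, the predicate can be replaced by the definition of ≡₀. If c is spare, then it is an object of q in T, by h and Lemma 5.1. So Step 1 applies, unless q is fixed and q′ = q.

To replace the object, choose q″ with (q,c) ≡₀ (q″,c′). Then q″(x,c′) is true and has a key. Now replace q″ by q.

*Step 3. The same holds when x ∈ A.*

Here q(x,c) is a choice of T, and (q,c) is a column. We apply Step 2 to a probe t with load (q,c), and transfer the result by a homomorphism that sends t to x. We obtain this homomorphism by changing h at t and possibly at its switch s. For kind (a), we may send s to any spare object of p, because the handle is still sent to z.

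To replace the predicate, Step 1 leaves only the case where q is spare and has no spare object. By richness, a switch of kind (c) for (q,c) is available. Use it and send t to x.

To replace the object, assume that c is spare and c′ ≠ c.

- If q is a total property, use kind (a) for q. Send t to x and s to c.

Otherwise q = type and c is a total class.

- If c is not an object of a total property, use kind (b) for c. Send t to x.
- If c is an object of a total property p with type ⊑ p, use kind (a) for p. Send t to x and s to c.
- If c is an object of a total property p with sp ⊑ p, use kind (a) for p. Send both t and s to x.

In the remaining case, c is an object of a total property p with type, sp ⋢ p. Here we use the probe with load (p,c) and kind (a) for p. Step 2 gives p(t,c′). No generator has subject t and object c′, so (F3) gives sc ⊑ p and sc(t,c′).

Since c is a class, p(c,c) is true. We may therefore send both t and s to c, which gives sc(c,c′). Then type(x,c′) follows by R4.

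*Step 4. If q(x,c) is a choice of T with x ∈ A, and x ≡₃ x′, then q(x′,c) is true.*

Choose q′ and c′ with (x,q,c) ≡₁ (x′,q′,c′). Then q′(x′,c′) is a choice of T. By Step 3, we may replace q′ by q and c′ by c.

Each of these replacements preserves the existence of a key. So the exchange of y and y′ sends every non-base generator with predicate and object in D to a true triple. Every other generator has at most one entry outside P, and is covered by ≡₀. By (F1), the exchange is a homomorphism. It is its own inverse, so it is an automorphism and preserves ranks. □

### Proof of Lemma 5.2

Passing to a conservative extension, we may assume that A is infinite and T is rich.

*Step 1: a kind of switch is available.* Take a choice with two distinct spare resources. If its object is spare, kind (a) or (b) is available. Otherwise its subject and predicate are spare, and richness makes kind (a) or (c) available.

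Fix one available kind, preferring (a). Its switches have no companions, and h sends them all to one resource y₀.

*Step 2: realizing a graph.* Let Γ be a countable undirected graph whose vertices include the tags of T₂. Assume that each probe is adjacent to its handle and to nothing else. Assume also that one further vertex is adjacent to all other vertices except the probes.

Enlarge T₂ to an assembly T₃ by adding a tag for each further vertex and a switch of the fixed kind for each further edge. Sending these tags to z and these switches to y₀ defines a retraction g: T₃ → T₂. It is a homomorphism because z and the handles have all columns. In particular, T₃ restricts to T₂.

Let E(x,y) say that x ≠ y and that y is the predicate or object of a true triple with subject x. Say that x *points to* y if E(x,y) holds and E(z,y) fails.

If t is a tag and y ∈ D, then E(t,y) implies E(z,y), by h. So, by Lemma B.1, a tag points exactly to its switches and to any companion for which it is the tag v.

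Call two distinct resources adjacent if neither has an E-predecessor and both point to a common resource. By Lemma B.1, the neighbours of a tag in this sense are exactly its neighbours in Γ. Every tag is within distance two of the distinguished vertex. Hence Γ is definable in T₃ with parameters.

Now take any countable structure in a finite relational signature whose universe includes the handles. We can choose Γ so that this structure is definable in it by formulas depending only on the signature. Represent each tuple by a new vertex, joined to its entries through intermediate vertices. Mark the universe, the relations, and the argument positions by adjacency to finitely many parameter vertices. This proves part 1.

*Step 3: coding T₂.* Assign codes to resources by a bijection D₂ → ℕ. Apply Step 2 to a structure that consists of:

- the set of handles and a disjoint copy of (ℕ,+,×,Y);
- the copy of T₂ on the codes, with its rank function;
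- relations giving, for each handle, the codes of that handle, its probe, its switch, and its companion, if any.

The probe, switch, and companion of a handle are definable from it in T₃. The finitely many members of N ∪ {z} and their codes can be supplied as parameters. So P and the restriction of the coding map to P are definable.

The further tags are those that are neither probes nor handles. The further switches are the resources to which two tags other than probes point. Hence D₂ and g are definable.

Consequently, the relation "x ∈ D₂ is ≡₃-equivalent to the resource with code n" is first-order definable. It describes three back-and-forth rounds between T₂ and its coded copy. The final comparison of atomic formulas is made by quantifying over the parameters in P and their codes.

*Step 4: the ranking.* By Lemma B.2, the rank of a triple of T₂ is determined by the ≡₃-classes of its entries and their equality pattern. It can therefore be read from the coded copy. Thus the function

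ρ(τ) = the rank of g(τ) in T₂

is definable in T₃. It is a ranking, since g is a homomorphism. It is unbounded, since T₂ is a conservative extension of T. The defining formulas do not depend on Y. □

### Proof of Proposition 5.1

Validity of first-order sentences with one binary relation is Σ⁰₁-complete, even without identity (Börger, Grädel, & Gurevich, 1997). Given such a sentence ψ, form the query saying that, for all parameters, the graph defined as in Lemma 5.2(1) satisfies ψ if it is nonempty. If G is regular and branching, this query is in Th(G) iff ψ is valid.

Now let G be unbounded. By compactness, there is a closed set S on a countably infinite domain that contains the base, avoids X, and satisfies Sᵏ ≠ Sᵏ⁺¹ for all k. Then T = ⋃ₖ Sᵏ is stable and has the same stages. Its ranks are unbounded, so it is branching by Proposition 4.1(3). Lemma 5.2(2) applies.

Let Θ(ū) say the following about the formulas of that lemma with parameters ū:

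- they define a model of Robinson's arithmetic Q with a unary predicate;
- they define a function from the true triples to this model that satisfies the conditions on a ranking;
- every number is at most some value of this function.

Suppose that Θ(ū) holds in a stable model. In a model of Q, every element bounded by a numeral is the value of a numeral (Tarski, Mostowski, & Robinson, 1953). By induction, a triple of rank k has value at most k. So every number is standard.

Conversely, by Lemma 5.2(2), each (ℕ,+,×,Y) arises in this way. Let ψ be a sentence of arithmetic with a predicate Y. Then ψ holds for all Y ⊆ ℕ iff Th(G) contains the query

∀ū (Θ(ū) ⊃ "the structure defined with ū satisfies ψ").

The former problem is Π¹₁-complete (Rogers, 1967). □

### Proof of Theorem 3.1

By Proposition 4.1(3), a non-branching graph is bounded. So the three structural cases are exclusive and exhaustive. Propositions 4.1 and 5.1 give all the bounds except PSPACE-hardness. For this, translate a quantified Boolean formula by reading each propositional variable x as the atom x = rdf:type. Since G is consistent, the result is in Th(G) iff the formula is true. □

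### Proof of Proposition 5.2

Suppose that G is not branching. By (F2), its finite stable sets are not branching either. Use r and e from the proof of Proposition 4.1. On any set of at least re spare resources, the capped vectors that occur are exactly those with an entry equal to r. These are the vectors that occur on an infinite set. Since r = O(|φ|), the first statement follows.

Suppose that G is regular and branching. Consider the query saying that no parameters make the graph of Lemma 5.2(1) a nonempty strict linear order without a last element. It holds on every finite domain and fails in some stable model. □

### Proof of Proposition 6.1

The upper bounds follow from Example 3.1 and Proposition 4.1.

Every stable model of G₁ has both classes and non-classes, so the atom type(x,Class) can represent a Boolean variable. In the stable models of G₂, the property p is an arbitrary relation on a countably infinite set. Every satisfiable sentence without identity has a model of that size. This gives the first two lower bounds.

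For G₃, let p = rdf:_1, and call x a *node* if rdf:_2(x,x) holds. Let χ be an ERDF formula saying that:

- type ⋢ sc and sp ⋢ sc;
- every total subproperty of sc is a subproperty of p;
- no fixed resource is a node;
- every p-predecessor of a node is a node.

By (F3), in a stable model of χ, if sc(x,y) holds and y is a node, then a finite p-path through nodes leads from x to y.

Use further terms rdf:_i to represent an equivalence relation on the nodes, together with zero, addition, multiplication, and a set Y. A ternary relation is represented by a formula ∃u (e₁(u,x) ∧ e₂(u,y) ∧ e₃(u,z)).

Let Θ say that χ holds, that the equivalence is a congruence, and that the quotient is a model of Q with successor p. Let it also say that for every node y there is a zero x with sc(x,y). In every stable model of Θ, the quotient is standard.

Conversely, make sp, p, and the representing properties total, and choose sp(p,sc). Then choose the intended relations on other spare resources. For every Y, this gives a stable model of Θ that represents (ℕ,+,×,Y). Hardness follows as in Proposition 5.1. □

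### Proof of Proposition 6.2

Under the hypothesis, every generator has a fixed URI as its predicate. By (F3), q(x,y) is true iff sp(p,q) ∧ p(x,y) holds for one of the finitely many fixed URIs p. Together with Proposition 2.1, this translates every query into an equivalent ERDF formula with identity. For fixed G, the translation takes polynomial time. □

## References

Analyti, A., Antoniou, G., Damásio, C. V., & Wagner, G. (2008a). Extended RDF as a semantic foundation of rule markup languages. *Journal of Artificial Intelligence Research*, 32, 37–94.

Analyti, A., Antoniou, G., Damásio, C. V., & Wagner, G. (2008b). On the computability and complexity issues of Extended RDF. In *Proceedings of PRICAI 2008*.

Analyti, A., Damásio, C. V., & Antoniou, G. (2015). Extended RDF: Computability and complexity issues. *Annals of Mathematics and Artificial Intelligence*, 75(3), 267–334.

Barwise, J., & Moschovakis, Y. N. (1978). Global inductive definability. *Journal of Symbolic Logic*, 43.

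Börger, E., Grädel, E., & Gurevich, Y. (1997). *The Classical Decision Problem*. Springer.

de Bruijn, J., & Heymans, S. (2010). Logical foundations of RDF(S) with datatypes. *Journal of Artificial Intelligence Research*, 38.

Fages, F. (1994). Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science*, 1.

Grädel, E., Otto, M., & Rosen, E. (1999). Undecidability results on two-variable logics. *Archive for Mathematical Logic*, 38.

Hayes, P. (2004). *RDF Semantics*. W3C Recommendation.

Hodges, W. (1993). *Model Theory*. Cambridge University Press.

Marek, V. W., Nerode, A., & Remmel, J. B. (1994). The stable models of a predicate logic program. *Journal of Logic Programming*, 21(3), 129–154.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Schlipf, J. S. (1987). Decidability and definability with circumscription. *Annals of Pure and Applied Logic*, 35.

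Straccia, U., & Casini, G. (2022). A minimal deductive system for RDFS with negative statements. arXiv:2202.13750.

Tarski, A., Mostowski, A., & Robinson, R. M. (1953). *Undecidable Theories*. North-Holland.

ter Horst, H. J. (2005). Completeness, decidability and complexity of entailment for RDF Schema and a semantic extension involving the OWL vocabulary. *Journal of Web Semantics*, 3.
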